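# On the Convergence of Linear Stochastic Approximation Procedures with Singular Averages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the algorithm**

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k),\qquad k=1,2,3,\dots, \tag{1}$$

**with symmetric, positive semidefinite $d\times d$ matrices $A_k$. Kouritzin proved that, if the averages of the $A_k$ have a positive definite limit, then $h_k\to h$ exactly when the averages of $b_k-A_kh$ tend to zero. We extend this equivalence to singular limits. The law of large numbers must then be supplemented by a condition on long partial sums of a filtered noise, taken along the weakly excited directions. The two conditions are necessary for every limit. If a certain series of eigenvalues diverges, they are sufficient when the limit has a one-dimensional kernel. For larger kernels they are then sufficient for every noise sequence if and only if an explicit excitation condition holds. No rate is assumed for the noise. We also find the sharp noise level below which the filter can be replaced by an ordinary average. Under a step-size restriction, the results cover general gains and bounded averages that do not converge, and in dimension two they give an explicit criterion for nonzero matrices with no assumption on their averages.**

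***Index Terms*—Stochastic approximation, adaptive filtering, almost sure convergence, necessary and sufficient noise conditions, singular mean matrix.**

## I. INTRODUCTION

Many procedures in regression and adaptive filtering can be written as

$$h_{k+1}=h_k+\gamma_k(b_k-A_kh_k), \tag{1.1}$$

where the $A_k$ are symmetric and positive semidefinite and the gains $\gamma_k$ are positive. Their strong consistency for dependent data was studied by Györfi [5] and Ljung [10], among others. Kouritzin [7, Proposition 1] gave a deterministic equivalence: if $\gamma_k=1/k$ and $n^{-1}\sum_{k\le n}A_k$ tends to a positive definite matrix, then

$$h_k\to h\quad\text{if and only if}\quad \frac1n\sum_{k=1}^n(b_k-A_kh)\to0. \tag{1.2}$$

Walk and Zsidó [13] treat nonsymmetric operators whose norms have bounded averages. Wang, Chong, and Kulkarni [14], [15] give necessary and sufficient noise conditions for general gains. Tadić [12] and Kouritzin and Sadeghi [8] obtain rates. To our knowledge, every equivalence of this kind for (1.1) requires the mean dynamics to be strictly stable.

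The results available without strict stability are of another type. Chen, Duan, Mei, and Bullo [1] allow a critical eigenvalue in a probabilistic model with fixed mean coefficients. For the stochastic gradient algorithm, Chen and Guo [2] assume a polynomial rate for the noise and reduce consistency to the decay of a noise-free matrix product. That decay is studied further by Yao and Zhang [16] and, in continuous time, by Chitour, Mason, and Prandi [3]. These works do not characterize the noise sequences that a weakly excited algorithm tolerates.

In this note we obtain such a characterization, and it contains (1.2). It applies when all directions but one are uniformly excited, and more generally when the weak directions are excited on a common time scale. When the weak eigenvalues tend to zero, we show that this hypothesis is exactly what the criterion needs. Outside it, our conditions are necessary but not sufficient. Symmetry of the $A_k$ is retained throughout.

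Several ingredients are borrowed. Controlling norms by traces comes from [7, Lemma B], weighted averages of the noise from [15], and the form of our window condition from Kushner and Clark [9]. Placing an average of the coefficients in a Lyapunov function is a familiar device (see [11]). Our moving frames are a discrete version of Kato's adiabatic transport [6], and we estimate them in the manner of Davis and Kahan [4].

## II. NOTATION AND RESULTS

### A. Notation List

$|x|$ is the Euclidean norm, $\|A\|$ is the operator norm, and $I$ is an identity matrix.

$A\preceq B$ means that $B-A$ is symmetric and positive semidefinite.

$\lambda_1(A)\le\dots\le\lambda_d(A)$ are the eigenvalues of a symmetric $A$, and $\lambda_{d+1}(A)\triangleq\infty$.

$\omega_{m,n}\triangleq\prod_{k=m}^{n-1}(1-\gamma_k)$, with $\omega_{n,n}=1$.

A *solution* is a sequence that satisfies (1.1) from some index onward. Thus "every solution" refers to every starting time and starting point.

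$C$ and $c$ are positive constants that may change from line to line. They do not depend on the time indices or on the noise.

### B. The Main Result and Discussion

All statements are deterministic, so they apply to random data one sample path at a time. Let $A_k\succeq0$ be $d\times d$ matrices, let $b_k,h\in\mathbb R^d$, and put $z_k\triangleq b_k-A_kh$. Starting from $M_1=0$ and $s_1=0$, define

$$M_{k+1}=M_k+\gamma_k(A_k-M_k),\qquad s_{k+1}=s_k+\gamma_k(z_k-s_k). \tag{2.1}$$

For $\gamma_k=1/k$, $M_{n+1}$ and $s_{n+1}$ are the arithmetic means of the first $n$ terms. We fix $p\in\{1,\dots,d\}$ and make two assumptions.

**(H1)** $0<\gamma_k\le1$, $\sum\gamma_k=\infty$, $\limsup\gamma_k<1$, and $\limsup\gamma_k(1+\|A_k\|)<2$.

**(H2)** $\sup_k\|M_k\|<\infty$ and $\liminf\lambda_{p+1}(M_k)>0$.

Both hold if $\gamma_k=1/k$ and $M_k$ converges to a matrix whose kernel has dimension at most $p$, because then $A_k/k\to0$.

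Let $E_k$ be a $d\times p$ matrix whose columns are an orthonormal basis of an invariant subspace of $M_k$ belonging to its $p$ smallest eigenvalues. We align these bases so that $E_{k+1}^TE_k\succeq0$. This is always possible: if $F$ is any admissible basis at time $k+1$ and $F^TE_k=U\Gamma$ is a polar decomposition, take $E_{k+1}=FU$. For $p=1$, alignment is just a choice of sign. Set

$$P_k\triangleq E_kE_k^T,\quad N_k\triangleq E_k^TM_kE_k,\quad \sigma_k\triangleq\operatorname{tr}N_k,\quad \ell(m,n)\triangleq\sum_{k=m}^{n-1}\gamma_k\sigma_k. \tag{2.2}$$

Thus $\sigma_k$ is the sum of the $p$ smallest eigenvalues of $M_k$. We call a vector sequence $\{x_k\}$ *negligible* if

$$\lim_{m\to\infty}\ \sup_{n\ge m:\ \ell(m,n)\le1}\ \Big|\sum_{k=m}^{n-1}\gamma_kx_k\Big|=0. \tag{2.3}$$

Finally, define the filtered noise by $w_1=0$ and

$$w_{k+1}=w_k+\gamma_k\big(z_k-(A_k+P_k)w_k\big). \tag{2.4}$$

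The averages of $A_k+P_k$ are eventually uniformly positive definite (see (3.3)), so (2.4) is a nonsingular problem. Proposition 2 removes it from the criterion in two cases.

Our criterion consists of three conditions.

**(C0)** $\sum_k\gamma_k\sigma_k=\infty$.

**(C1)** $s_k\to0$.

**(C2)** $\{E_k^Tw_k\}$ is negligible.

For sufficiency we use one more hypothesis on the matrices. It holds automatically when $p=1$.

**(H3)** One of the following is true.

a) $\lambda_p(M_k)\le C\lambda_1(M_k)$ for all large $k$.

b) $\sigma_k\to0$, and there are $L,c_0>0$ such that $\sum_{k=m}^{n-1}\gamma_kN_k\succeq c_0I$ for all large $m$ and all $n$ with $\ell(m,n)\ge L$.

**Proposition 1:** Suppose (H1) and (H2) hold.

i) If some solution converges to $h$, then (C1) and (C2) hold.

ii) If every solution converges to $h$, then (C0) holds.

iii) If (H3) holds, then every solution converges to $h$ if and only if (C0), (C1), and (C2) hold.

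*Remark:* Suppose $\liminf\lambda_1(M_k)>0$ and take $p=1$. Then (C0) holds, and $\sum_{k=m}^{n-1}\gamma_k$ is bounded on the windows in (2.3). We shall see that (C1) implies $w_k\to0$, so (C2) follows from (C1). This recovers (1.2), without requiring $M_k$ to converge.

If instead $\gamma_k=1/k$ and $M_k$ tends to a matrix of rank $d-1$, then part iii) applies with $p=1$ and no further hypothesis. Condition (C0) becomes $\sum_n n^{-2}\lambda_1(A_1+\dots+A_n)=\infty$, and (C2) is a separate restriction on the noise.

**Proposition 2:** Suppose (H1), (H2), and (C1) hold.

i) If $|s_k|^2=o(\sigma_k)$, then (C2) holds if and only if $\{E_k^Ts_k\}$ is negligible.

ii) If $p=d-1$ and $\operatorname{tr}A_k=1$ for all $k$, then (C2) holds if and only if $\{E_k^T(I-A_k)s_k\}$ is negligible.

Replacing $(\gamma_k,A_k,b_k)$ by $(\gamma_k\operatorname{tr}A_k,\ A_k/\operatorname{tr}A_k,\ b_k/\operatorname{tr}A_k)$ does not change (1.1). So the trace condition in ii) is a normalization for nonzero matrices, and in the plane no hypothesis on the averages is needed.

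**Corollary:** Let $d=2$ and $A_k\succeq0$. Suppose that $0<\gamma_k\operatorname{tr}A_k\le1$, that $\limsup\gamma_k\operatorname{tr}A_k<1$, and that $\sum\gamma_k\operatorname{tr}A_k=\infty$. Normalize as above and take $p=1$. Then every solution converges to $h$ if and only if (C0) and (C1) hold and $\{E_k^T(I-A_k)s_k\}$ is negligible.

Indeed, after normalization (H1) holds and $\operatorname{tr}M_k\to1$. Hence $\liminf\lambda_2(M_k)\ge1/2$, and Propositions 1 and 2 ii) apply.

*Remark:* Assume (H1)–(H3) and (C0), with $\sigma_k\to0$. Every sequence with $s_1=0$ arises from some noise. By Proposition 2 i), the rate $|s_k|=o(\sigma_k)$ guarantees convergence. The choice $s_k=\sigma_kE_ka$, with $a$ a fixed unit vector, makes convergence to $h$ impossible. This identifies the critical rate in the law of large numbers for each such matrix sequence.

Much larger noise is tolerated if it cancels. Let $p=1$, $\gamma_k=1/k$, and $\sigma_k\sim1/\log k$. If $s_k=(\log k)^{-2/3}\cos(\log k)E_k$ for $k\ge2$, then every solution converges to $h$, although the least squares error $M_k^{-1}s_k$ is unbounded.

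The last result shows that (H3) and the threshold in Proposition 2 i) are sharp.

**Proposition 3:**

i) Suppose (H1), (H2), and (C0) hold and $\sigma_k\to0$. If (H3) b) fails, then for some $\{b_k\}$ conditions (C1) and (C2) hold but no solution converges to $h$.

ii) In Proposition 2 i), $o(\sigma_k)$ cannot be replaced by $O(\sigma_k)$. Both implications then fail, even when $d=2$, $p=1$, $\gamma_k=1/k$, $M_k$ converges, and (C0) holds.

## III. THE PROOF OF PROPOSITION 1

We write

$$B_k\triangleq\gamma_kA_k,\quad \nu_k\triangleq\gamma_k+\operatorname{tr}B_k,\quad H_k\triangleq B_k+\nu_kM_k,\quad Q_k\triangleq I-P_k,$$

and $\Phi(n,m)\triangleq(I-B_{n-1})\cdots(I-B_m)$. Choose $\tau\ge1$, $\delta\in(0,1)$, and $k_0$ so that $\operatorname{tr}M_k\le\tau$ for all $k$ and

$$\gamma_k\le1-\delta,\qquad \gamma_k+\|B_k\|\le2-\delta,\qquad M_k\succeq\delta Q_k\qquad(k\ge k_0). \tag{3.1}$$

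Then $\|I-B_k\|\le1$ for $k\ge k_0$. Also $\nu_k\le2\tau$, because $B_k\preceq M_{k+1}$. The motion of the frames is measured by

$$\Delta_k\triangleq E_{k+1}-E_k,\quad T_k\triangleq E_{k+1}^TB_kE_{k+1},\quad \kappa_k\triangleq\operatorname{tr}T_k,\quad R_k\triangleq T_k+\sigma_{k+1}\kappa_kI.$$

Lemmas A, B, and C are stated and proved at the end of this section.

*Step 1: Necessity of (C1).* For a solution, $v_k\triangleq h_k-h$ satisfies $v_{k+1}=(I-B_k)v_k+\gamma_kz_k$ for $k\ge m$, say. By (2.1),

$$v_n-s_n=\omega_{m,n}(v_m-s_m)+\sum_{k=m}^{n-1}\omega_{k+1,n}(\gamma_kI-B_k)v_k. \tag{3.2}$$

Here $\|\gamma_kI-B_k\|\le\nu_k$ and $\sum_{k<n}\omega_{k+1,n}\nu_k\le1+\operatorname{tr}M_n$. Moreover, $\omega_{k,n}\to0$ for each fixed $k$. By the Toeplitz lemma, $v_k\to0$ implies $s_k\to0$. The same argument for $A_k+P_k$ shows that $w_k\to0$ implies $s_k\to0$.

*Step 2: (C1) implies $w_k\to0$.* We use a superscript $+$ for objects formed from $A_k+P_k$. For $k_0\le j<k$ we have $M_k\succeq\omega_{j,k}M_j\succeq\delta^2\omega_{j+1,k}Q_j$. The weights $\gamma_j\omega_{j+1,k}$ have sum at most one, and $\omega_{j+1,k}^2-\omega_{j,k}^2\le2\gamma_j\omega_{j+1,k}^2$. Therefore

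$$M_k^+\succeq\sum_{j=k_0}^{k-1}\gamma_j\omega_{j+1,k}\big(\delta^2\omega_{j+1,k}Q_j+P_j\big)\succeq\frac{\delta^2}{2}\big(1-\omega_{k_0,k}^2\big)I. \tag{3.3}$$

In particular, $H_k^+\succeq c\nu_kI$ for large $k$. The sequence $u_k\triangleq w_k-s_k$ satisfies

$$u_{k+1}=(I-B_k^+)u_k+r_k,\qquad r_k\triangleq\gamma_k(Q_k-A_k)s_k,\qquad |r_k|\le\nu_k|s_k|. \tag{3.4}$$

Lemma A, applied to $A_k+P_k$, gives for large $k$

$$V_{k+1}^+(u_{k+1})\le V_k^+(u_k)-c\nu_k|u_k|^2+C|r_k|^2/\nu_k. \tag{3.5}$$

The right side is at most $(1-c\nu_k)V_k^+(u_k)+C\nu_k|s_k|^2$, and $\sum\nu_k=\infty$. Hence (C1) implies $u_k\to0$ and $w_k\to0$.

Under (C1), it therefore remains to decide when $y_k\triangleq v_k-w_k$ tends to zero. This sequence obeys

$$y_{k+1}=(I-B_k)y_k+\gamma_kP_kw_k. \tag{3.6}$$

*Step 3: Decomposition of windows.* Let $0<\eta\le\delta^2/4$. For $m\ge k_0$, call the window $[m,n]$ *quiet* if $\ell(m,n)\le\eta$ and $\sigma_k\le2\eta$ for $m\le k\le n$. Call it *short* if $\sum_{k=m}^{n-1}\gamma_k\le2$.

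On a quiet window, $\sum_{k=m}^{n-1}\kappa_k\le3\eta$ by Lemma B i), and $R_k\preceq C\kappa_kI$. By Lemma C we may fix $\eta$ so small that, on every quiet window, the recursion $y_{k+1}=(I-B_k)y_k+E_k(S_{k+1}-S_k)$ implies

$$\max_{m\le k\le n}|y_k-E_kS_k|\le|y_m-E_mS_m|+\tfrac12\max_{m\le k\le n}|S_k|. \tag{3.7}$$

We claim that a window with $m\ge k_0$ and $\ell(m,n)\le L'$ splits into at most $3(L'/\eta+1)$ consecutive windows, each quiet or short.

Cut off the longest initial window with $\ell\le\eta$, then one further step, and repeat. There are at most $L'/\eta+1$ rounds, and single steps are short. So it suffices to split a window with $\ell(m,n)\le\eta$ into two pieces. If it is not short, let $l$ be the largest index with $\sum_{j=l}^{n-1}\gamma_j\ge1$. Then $[l,n]$ is short. For $m\le k\le l$, Lemma B i) gives

$$\eta\ge\sum_{j=k}^{n-1}\gamma_j\sigma_j\ge\sigma_k\sum_{j=k}^{n-1}\gamma_j\omega_{k,j}=\sigma_k(1-\omega_{k,n})\ge\frac{\sigma_k}{2}. \tag{3.8}$$

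Thus $[m,l]$ is quiet, and the claim follows.

*Step 4: Parts i) and ii).* Suppose $v_k\to0$. By Steps 1 and 2, (C1) holds and both $w_k$ and $y_k$ tend to zero. On a window $[m,n]$, put

$$S_k\triangleq\sum_{j=m}^{k-1}\gamma_jE_j^Tw_j. \tag{3.9}$$

If the window is quiet, (3.6) and (3.7) give $\max|S_k|\le4\max|y_k|$. If it is short, then $\max|S_k|\le2\max|w_k|$. The decomposition in Step 3 now yields (C2).

Next suppose (C0) fails. By (3.8), there is an $m$ such that every window $[m,n]$ is quiet. Apply (3.7) with $S_k$ equal to a constant unit vector $a$ and $y_m=E_ma$. We obtain $|\Phi(n,m)E_ma|\ge1/2$ for all $n$. Two solutions that differ by $E_ma$ at time $m$ therefore cannot both converge to $h$. This proves ii).

*Step 5: Contraction.* We show that (H3) provides an $L_1>0$ such that

$$\|\Phi(n,m)\|\le\tfrac12\quad\text{whenever $m$ is large and }\ell(m,n)\ge L_1. \tag{3.10}$$

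Let $g_{k+1}=(I-B_k)g_k$, and abbreviate $V_k=V_k(g_k)$. By Lemma A,

$$V_{k+1}\le V_k-g_k^TH_kg_k.$$

Under (H3) a), we have $g_k^TH_kg_k\ge c\gamma_k\sigma_kV_k$. Hence $V_n\le e^{-c\ell(m,n)}V_m$, which gives (3.10).

Under (H3) b), take $m$ large and $L\le\ell(m,n)\le L+\tau$. Put $D\triangleq V_m-V_n$, so that $\sum_{k=m}^{n-1}g_k^TH_kg_k\le D$. The vectors $x_k\triangleq E_k^Tg_k$ satisfy

$$x_{k+1}-x_k=\Delta_k^Tg_k-E_{k+1}^TB_kg_k.$$

By Lemma B ii), $|x_{k+1}-x_k|^2\le C\kappa_k\,g_k^TH_kg_k$. Lemma B i) and the Cauchy–Schwarz inequality then show that $|x_k-x_j|^2\le CD$ for all $j,k\in[m,n]$.

Since $\sum_{k=m}^{n-1}\gamma_k\ge L/\tau$ and $\sum_{k=m}^{n-1}\gamma_kg_k^TM_kg_k\le D$, some $j\in[m,n)$ satisfies

$$\delta|Q_jg_j|^2\le g_j^TM_jg_j\le\tau D/L.$$

For this $j$, using $x_k^TN_kx_k\le g_k^TM_kg_k$, we also have

$$c_0|x_j|^2\le\sum_{k=m}^{n-1}\gamma_kx_j^TN_kx_j\le2D+2\ell(m,n)\max_k|x_k-x_j|^2\le CD.$$

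Consequently $V_n\le V_j\le C|g_j|^2\le C(V_m-V_n)$. Thus $V_n\le\theta V_m$ for a constant $\theta<1$. Because $\gamma_k\sigma_k\le\tau$, a window with $\ell\ge i(L+\tau)$ contains $i$ consecutive windows of the kind just considered. Taking $i$ large proves (3.10).

*Step 6: Part iii).* Only sufficiency remains. Assume (C0)–(C2), so that $w_k\to0$, and define

$$Y(m,n)\triangleq\sum_{k=m}^{n-1}\Phi(n,k+1)\gamma_kP_kw_k.$$

On a quiet window, (3.7) gives $|Y(m,n)|\le\frac32\max|S_k|$, with $S_k$ as in (3.9). On a short window, $|Y(m,n)|\le2\max|w_k|$. Also $|Y(m,n)|\le|Y(m,l)|+|Y(l,n)|$ for $k_0\le m\le l\le n$. By (C2) and Step 3, $Y(m,n)\to0$ as $m\to\infty$, uniformly over $\ell(m,n)\le L_1+\tau$.

By (C0), we can choose $n_1<n_2<\cdots$ with $L_1\le\ell(n_i,n_{i+1})\le L_1+\tau$. Equations (3.6) and (3.10) yield

$$|y_{n_{i+1}}|\le\tfrac12|y_{n_i}|+o(1),\qquad \max_{n_i\le n\le n_{i+1}}|y_n|\le|y_{n_i}|+o(1).$$

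Hence $y_k\to0$, and so $h_k\to h$. □

**Lemma A:** Suppose $0<\gamma_k\le1$, $A_k\succeq0$, and $\operatorname{tr}M_k\le\tau$ for all $k$, where $\tau\ge1$. Suppose also that $\|B_k\|\le2-\delta$ for $k\ge k_0$. Then there are quadratic forms $V_k$, with $|y|^2\le V_k(y)\le C|y|^2$, having the following property. If $k\ge k_0$, $J\ge0$, and $(r^Tx)^2\le J\,x^TH_kx$ for all $x$, then

$$V_{k+1}\big((I-B_k)y+r\big)\le V_k(y)-y^TH_ky+CJ\quad\text{for all }y.$$

*Proof:* Let $\rho_k\triangleq3\tau-\operatorname{tr}M_k\in[2\tau,3\tau]$, and put

$$V_k(y)\triangleq K|y|^2+4\rho_k\,y^TM_ky,$$

with $K\ge1$ chosen below. Write $y'=(I-B_k)y+r$, $e=y^TB_ky$, and $f=y^TM_ky$, so that $y^TH_ky=e+\nu_kf$.

Since $\|H_k\|\le2\tau\nu_k$, we have $|r|^2\le2\tau\nu_kJ$. Also $|B_ky|^2\le\min\{\nu_k,2-\delta\}\,e$. Expanding the squares gives

$$|y'|^2\le|y|^2-\delta e+C\sqrt{J(e+\nu_kf)}+CJ,\qquad |y'-y|^2\le C\nu_k(e+J). \tag{3.11}$$

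By (2.1),

$$(1-\gamma_k)\rho_{k+1}=\rho_k+\gamma_k\operatorname{tr}M_k-\operatorname{tr}B_k-\gamma_k\rho_{k+1}\le\rho_k-\nu_k.$$

With $\epsilon=\nu_k/(6\tau)\le1/3$, we have

$$y'^TM_{k+1}y'\le(1+\epsilon)\big((1-\gamma_k)f+e\big)+(1+\epsilon^{-1})\,\tau\,|y'-y|^2.$$

Multiply by $\rho_{k+1}$ and use $\epsilon\rho_k\le\nu_k/2$ together with (3.11). For a constant $C_1$ independent of $K$, this gives

$$\rho_{k+1}\,y'^TM_{k+1}y'\le(\rho_k-\nu_k/2)f+C_1(e+J). \tag{3.12}$$

Take $K=(4C_1+2)/\delta$. By (3.11) and (3.12),

$$V_{k+1}(y')-V_k(y)\le-2(e+\nu_kf)+C\sqrt{J(e+\nu_kf)}+CJ\le-(e+\nu_kf)+CJ.\qquad\square$$

**Lemma B:** Let $k\ge k_0$ and $k_0\le m<n$.

i) We have $\sigma_{k+1}\ge(1-\gamma_k)\sigma_k+\kappa_k$, and

$$\sum_{k=m}^{n-1}\kappa_k\le\sigma_n+\ell(m,n),\qquad \sum_{k=m}^{n-1}\nu_k\sigma_k\le C\big(1+\ell(m,n)\big).$$

ii) If $\sigma_{k+1}\le\delta^2/2$, then $E_k^TB_kE_k\preceq CR_k$, and for all $x\in\mathbb R^d$ and $a\in\mathbb R^p$,

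$$(x^T\Delta_ka)^2+(x^TB_kE_ka)^2+(x^TB_kE_{k+1}a)^2\le C\,(a^TR_ka)(x^TH_kx).$$

iii) If $\bar\sigma\triangleq\max_{m\le k\le n}\sigma_k\le\delta^2/2$, then

$$\sum_{k=m}^{n-1}R_k\preceq\sum_{k=m}^{n-1}\gamma_kN_k+C\bar\sigma\big(1+\ell(m,n)\big)I.$$

*Proof:* i) The number $\sigma_k$ is the minimum of $\operatorname{tr}(F^TM_kF)$ over $d\times p$ matrices $F$ with orthonormal columns. Taking $F=E_{k+1}$ and using (2.1) gives the first inequality. Summation gives the second. Moreover,

$$\sigma_{k+1}\operatorname{tr}M_{k+1}\ge(1-\gamma_k)\sigma_k\big((1-\gamma_k)\operatorname{tr}M_k+\operatorname{tr}B_k\big)\ge\sigma_k\operatorname{tr}M_k-2\tau\gamma_k\sigma_k+\delta\sigma_k\operatorname{tr}B_k,$$

and summing this gives the third.

ii) Put $\Gamma=E_{k+1}^TE_k$ and $X=Q_kE_{k+1}$. Alignment gives $0\preceq\Gamma\preceq I$, and direct multiplication shows that

$$\Delta_k^T\Delta_k=2(I-\Gamma)\preceq2(I-\Gamma^2)=2X^TX,\qquad (Q_k+Q_{k+1})\Delta_k=\Delta_k(I+\Gamma). \tag{3.13}$$

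From (2.1) and $M_{k+1}E_{k+1}=E_{k+1}N_{k+1}$ we get

$$(1-\gamma_k)M_kX=XN_{k+1}-Q_kB_kE_{k+1}.$$

The range of $X$ lies in that of $Q_k$, so (3.1) implies

$$\delta^2|Xa|\le\sigma_{k+1}\|X\|\,|a|+(\nu_k\,a^TT_ka)^{1/2}.$$

Maximizing over unit vectors gives $\|X\|^2\le C\nu_k\kappa_k$. Substituting this back and using (3.13), we obtain

$$|\Delta_ka|^2\le C\nu_k\,a^TR_ka. \tag{3.14}$$

The first relation in (3.13) shows that $|\Delta_k(I+\Gamma)^{-1}a|\le|\Delta_ka|$. The second therefore gives

$$|x^T\Delta_ka|\le|(Q_k+Q_{k+1})x|\,|\Delta_ka|.$$

By (3.1) and $M_{k+1}\preceq M_k+B_k$, we have $\nu_k|(Q_k+Q_{k+1})x|^2\le C\,x^TH_kx$. With (3.14), this bounds $x^T\Delta_ka$ as required.

Finally,

$$a^TE_k^TB_kE_ka\le2a^TT_ka+2\nu_k|\Delta_ka|^2\le C\,a^TR_ka.$$

The two remaining bounds follow from the Cauchy–Schwarz inequality for the form $B_k$.

iii) We have $E_{k+1}^TM_kE_{k+1}\succeq\Gamma N_k\Gamma$. By (3.13) and (3.14), $\|I-\Gamma\|\le C\kappa_k$. Hence

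$$N_{k+1}\succeq(1-\gamma_k)N_k+T_k-C\sigma_k\kappa_kI.$$

Sum over $k$, and use $N_n\preceq\bar\sigma I$ and part i). □

**Lemma C:** Let $k_0\le m<n$, and suppose $\sigma_k\le\delta^2/2$ on $[m,n]$. If $S_k\in\mathbb R^p$ and $y_{k+1}=(I-B_k)y_k+E_k(S_{k+1}-S_k)$ for $m\le k<n$, then

$$\max_{m\le k\le n}|y_k-E_kS_k|\le|y_m-E_mS_m|+C\Big(\sum_{k=m}^{n-1}\big(S_k^TR_kS_k+S_{k+1}^TR_kS_{k+1}\big)\Big)^{1/2}.$$

*Proof:* The difference $x_k=y_k-E_kS_k$ satisfies

$$x_{k+1}=(I-B_k)x_k-\Delta_kS_{k+1}-B_kE_kS_k.$$

Write $x_k=\Phi(k,m)x_m+x_k'$, where $x_m'=0$. The first term has norm at most $|x_m|$. By Lemma B ii), Lemma A applies to $x_k'$ with $J=C(S_k^TR_kS_k+S_{k+1}^TR_kS_{k+1})$. Summing its conclusion bounds $|x_k'|^2$. □

## IV. THE PROOFS OF PROPOSITIONS 2 AND 3

*Proof of Proposition 2:* By (C1) and Step 2, the sequences $s_k$, $w_k$, and $u_k$ tend to zero. On a short window, (2.1) gives $\sum\operatorname{tr}B_k\le3\tau$. Hence all the partial sums under consideration tend to zero on short windows. By Step 3, it is enough to compare them on quiet windows $[m,n]$ with $m\to\infty$. All sums below run from $m$ to $n-1$.

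Multiplying (3.4) by $E_k^T$ and rearranging gives

$$\gamma_kE_k^Tw_k-\gamma_kE_k^T(I-A_k)s_k=E_k^Tu_k-E_{k+1}^Tu_{k+1}+\Delta_k^Tu_{k+1}-E_k^TB_ku_k.$$

By Lemma B ii) and $|u_{k+1}|\le|u_k|+|r_k|$, the last two terms have norm at most $C(\kappa_k\nu_k)^{1/2}(|u_k|+|r_k|)$. We have $\sum\kappa_k\le3\eta$, and (3.5) gives

$$\sum\nu_k|u_k|^2\le C|u_m|^2+C\sum|r_k|^2/\nu_k.$$

The Cauchy–Schwarz inequality therefore yields

$$\Big|\sum\gamma_kE_k^T\big(w_k-(I-A_k)s_k\big)\Big|\le C|u_m|+|u_n|+C\Big(\sum|r_k|^2/\nu_k\Big)^{1/2}. \tag{4.1}$$

In case i), Lemma B i) shows that $\sum\nu_k|s_k|^2\to0$ uniformly on quiet windows. So the right side of (4.1) tends to zero. In addition, Lemma B ii) gives

$$\sum|E_k^TB_ks_k|\le C\Big(\sum\nu_k|s_k|^2\Big)^{1/2}\to0.$$

This proves i).

In case ii), $Q_k$ has rank one and $\operatorname{tr}A_k^2\le1$. Hence

$$\|Q_k-A_k\|^2\le\operatorname{tr}\big((Q_k-A_k)^2\big)\le2\operatorname{tr}(P_kA_k).$$

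By Lemma B ii),

$$|r_k|^2/\nu_k\le2\operatorname{tr}(P_kB_k)|s_k|^2\le C\kappa_k|s_k|^2.$$

The right side of (4.1) again tends to zero, which proves ii). □

*Proof of Proposition 3:* i) Since (H3) b) fails and $\sigma_k\to0$, we can choose $k_0<m_1<n_1<m_2<n_2<\cdots$ and unit vectors $a_i$ such that

$$i\le\ell_i\triangleq\ell(m_i,n_i)\le i+1,\qquad \sum_{k=m_i}^{n_i-1}\gamma_ka_i^TN_ka_i\le\frac1i,\qquad \sup_{k\ge m_i}\sigma_k\le\frac{\delta^2}{2i^2}.$$

The upper bound on $\ell_i$ is obtained by shortening the window if necessary.

Set $w_k=\sigma_kE_ka_i/\ell_i$ for $m_i\le k<n_i$, and $w_k=0$ for all other $k$. Define $z_k$ by (2.4), and put $b_k=z_k+A_kh$. Then $w_k\to0$, so (C1) holds by Step 1. Since $|w_k|=o(\sigma_k)$, (C2) holds as well.

For any solution and all large $i$, apply Lemma C to (3.6) on $[m_i,n_i]$ with $S_k=a_i\,\ell(m_i,k)/\ell_i$. By Lemma B iii), $\sum_{k=m_i}^{n_i-1}a_i^TR_ka_i\le C/i$. Consequently

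$$|y_{n_i}-E_{n_i}a_i|\le|y_{m_i}|+Ci^{-1/2}.$$

Thus $y_k$ does not tend to zero, and neither does $h_k-h=y_k+w_k$.

ii) For large $t$, put $\vartheta(t)=\frac12t^{-1/2}\sin t$ and

$$E=(\cos\vartheta,\sin\vartheta)^T,\qquad F=(-\sin\vartheta,\cos\vartheta)^T,\qquad M(t)=t^{-1}EE^T+(1-t^{-1})FF^T.$$

For $k\ge k_1$, with $k_1$ large, define

$$A_k=M(\log k)+k\big(M(\log(k+1))-M(\log k)\big).$$

For $k<k_1$, let $A_k=M(\log k_1)$. With $\gamma_k=1/k$, we then have $M_k=M(\log k)$ for $k\ge k_1$, and $\operatorname{tr}A_k=1$ for all $k$.

Writing $t=\log k$, Taylor's theorem gives $A_k=M(t)+M'(t)+O(1/k)$. Hence

$$E^TA_kE=t^{-1}+O(t^{-2}),\qquad F^TA_kF=1+O(t^{-1}),\qquad E^TA_kF=-\tfrac12t^{-1/2}\cos t+O(t^{-3/2}).$$

So $A_k$ is positive definite if $k_1$ is large enough. Also $M_k\to\operatorname{diag}(0,1)$ and $\sigma_k=1/\log k$ for $k\ge k_1$, so (H1), (H2), and (C0) hold. We may take $E_k=E(\log k)$ for $k\ge k_1$.

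First choose the noise so that $s_k=t^{-1/2}\cos t\;F$ for $k\ge k_1$. Then $|s_k|^2\le\sigma_k$ and $E_k^Ts_k=0$. However,

$$E_k^T(I-A_k)s_k=\tfrac12t^{-1}\cos^2t+O(t^{-2}).$$

The series $\sum\cos(2\log k)/(k\log k)$ and $\sum1/(k\log^2k)$ converge. Therefore

$$\sum_{k=m}^{n-1}\gamma_kE_k^T(I-A_k)s_k=\tfrac14\ell(m,n)+o(1)\qquad(m\to\infty).$$

By Proposition 2 ii), (C2) fails although $\{E_k^Ts_k\}$ is negligible.

Next choose $s_k=t^{-1/2}\cos t\;F-\frac12t^{-1}\cos^2t\;E$ for $k\ge k_1$. Again $|s_k|^2=O(\sigma_k)$. Now $E_k^T(I-A_k)s_k=O(t^{-2})$, so (C2) holds by Proposition 2 ii). But

$$\sum_{k=m}^{n-1}\gamma_kE_k^Ts_k=-\tfrac14\ell(m,n)+o(1),$$

so $\{E_k^Ts_k\}$ is not negligible. □
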